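# Sharp identification of spillover mediation in cluster-randomized trials with post-treatment confounding: graph energy and intracluster correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

For cluster-randomized trials with a post-treatment confounder, Ohnishi, Daniels, Yang and Li identify the spillover mediation effect given two untestable inputs: the cross-world law of the confounder, and cross-world independence of the mediators of different individuals. We determine what can be learned without either. We first obtain the sharp joint identified set of the direct, individual and spillover effects. We then find the size of the spillover interval in a nonlinear model with peer weight matrix $W$ and cluster size $n$. If $\gamma_a$ and $\eta_a$ are the latent intracluster correlations of the confounder and mediator in arm $a$, its length is at most a constant times

$$
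\frac{\|W\|_*}{n}+\sqrt{(\gamma_1+n^{-1})(\gamma_0+n^{-1})}+\sqrt{(\eta_1+n^{-1})(\eta_0+n^{-1})},
$$

where $\|\cdot\|_*$ is the nuclear norm. A matching lower bound holds for every law in the model with nondegenerate monotone interactions. Cross-world mediator independence removes only the last term. These bounds give a necessary and sufficient condition for point identification in the large-cluster limit. We also give approximate endpoints, exact Gaussian formulas, and an error bound that needs no cross-world independence of any kind.

## 1 Introduction

### 1.1 Background and literature review

In a cluster-randomized trial (CRT), treatment can reach a person's outcome through that person's mediator or through the mediators of peers. VanderWeele et al. (2013) accordingly split the natural indirect effect (NIE) into an individual mediation effect (IME) and a spillover mediation effect (SME). Cheng and Li (2026) developed efficient estimators of these effects in the absence of post-treatment confounding.

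Ohnishi et al. (2025, Theorem 1) allowed a post-treatment confounder. They expressed the NIE through the observed law and the unknown joint law of the confounder under treatment and control. Their SME formula also assumes that one person's treated mediator is conditionally independent of the peers' control mediators. They explored the unknown joint law through a one-parameter Gaussian copula.

The closest work on sharp bounds is by Levis and Bonvini (2026, Proposition 2), who extended the linear programs of Miles et al. (2017) to optimal transport. Applied to whole clusters, their result bounds the NIE. It does not treat the SME, in which one mediator vector mixes two worlds. For CRTs, Ohnishi, Daniels and Li (2026) relaxed mediator independence through another Gaussian copula, while Ham, Cheng and Li (2026) replaced natural effects with interventional ones. Auerbach and Cai (2023) used spectra to bound a different cross-world quantity, the number of network links changed by a policy. To our knowledge, neither the sharp identified interval for the SME nor its size has been determined in this literature.

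### 1.2 Motivating application

Ohnishi et al. (2025) analyzed the *Red de Protección Social* (RPS) trial, which has 449 children in 42 clusters. The confounder is attendance at a health check-up, the mediator is dietary diversity, and the outcome is height for age. Their estimates barely move with the copula parameter.

Such stability could mean that the identified interval is short. It could also mean that the copula visits little of the interval. Telling these apart requires knowing the size of the interval. The trial motivates this question, but we do not reanalyze its data.

### 1.3 Contributions

First, Theorem 1 strengthens the identification theorem of Ohnishi et al. (2025) to a sharp joint identified set, with or without cross-world mediator independence. Its NIE direction is the bound of Levis and Bonvini (2026).

Second, Theorem 2, our main result, determines the length of the SME interval up to constants that do not depend on the cluster size or the network. The network enters through $\|W\|_*/n$. Theorem 3 locates the endpoints by two g-computations, with an error that vanishes for diffuse networks.

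Third, Proposition 1 gives exact intervals in a Gaussian model. It shows that the SME can become point identified while the NIE does not, and that the one-parameter copula can miss most of the interval. Proposition 2 gives an upper bound under single-world ignorability.

## 2 Structural Assumptions, Causal Estimands, and Sharp Identification

### 2.1 Notation, data structure, and causal estimands

We condition throughout on the baseline covariates of a cluster and on its size $n\ge2$. Every function and parameter below may depend on them. The cluster has treatment $A\in\{0,1\}$ and vectors $D\in\mathcal D^n$, $M\in\mathcal M^n$ and $Y\in\mathbb R^n$ of confounders, mediators and outcomes. The sets $\mathcal D,\mathcal M\subseteq\mathbb R$ are closed.

The potential variables are $D(a)$, $M(a)$ and $Y(a,m)$. In the last two, the confounder takes its natural value $D(a)$. We take $Y(a,m)$ to be a Borel function of $m$ and a random element $\varepsilon_a$ of a Polish space, which encodes the response function. Assumptions 1–5 are numbered as in Ohnishi et al. (2025).

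**Assumption 1 (Cluster-level SUTVA).** Clusters do not interfere with one another, and $D=D(A)$, $M=M(A)$, $Y=Y(A,M)$.

**Assumption 2 (Cluster randomization).** Treatment is independent of all baseline and potential variables, and $0<\mathbb P(A=1)<1$.

**Assumption 3 (Super-population, positivity and regularity).** Clusters are independent and identically distributed. The vectors $D$ and $M$ are square integrable and $Y$ is integrable. Given $A=1$, the support of $(D,M)$ is $\mathcal D^n\times\mathcal M^n$. For some version of the law of $\varepsilon_1$ given $D(1)$, the function

$$
\mu_j(d,m)=\mathbb E[Y_j(1,m)\mid D(1)=d]
$$

is continuous, and $\mathbb E[|Y_j(1,m)|\mid D(1)=d]$ is at most a multiple of $1+|d|^2+|m|^2$.

We have added the continuity and moment conditions so that all integrals below are well defined. They hold automatically for finite $\mathcal D,\mathcal M$ and integrable potential outcomes.

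Let $\bar y_a=\mathbb E[n^{-1}\sum_jY_j\mid A=a]$, and define

$$
\theta=\mathbb E\Big[\frac1n\sum_jY_j(1,M(0))\Big],\qquad
\omega=\mathbb E\Big[\frac1n\sum_jY_j\big(1,M_j(1),M_{-j}(0)\big)\Big].
$$

The natural direct effect (NDE) and the three indirect effects are

$$
\mathrm{NDE}=\theta-\bar y_0,\quad \mathrm{NIE}=\bar y_1-\theta,\quad \mathrm{IME}=\omega-\theta,\quad \mathrm{SME}=\bar y_1-\omega .
$$

### 2.2 Nonparametric identification

**Assumption 4 (Sequential ignorability).** For $a=0,1$:

(a) $M(a)\perp D(1-a)\mid D(a)$;

(b) $\varepsilon_a\perp(M(0),M(1))\mid D(a)$.

**Assumption 5 (Cross-world inter-individual independence).** For every $j$, $M_j(1)\perp M_{-j}(0)\mid D(1)$.

**Remark 1.** Ohnishi et al. (2025) state (b) for $M(0)$ and $M(1)$ separately, but their formula for $\omega$ needs a joint version. To see this, let $n=2$, let $D$ be constant, and let the four $M_j(a)$ be independent fair signs. Put $Y(0,m)=0$ and $Y_j(1,m)=M_j(1)M_{3-j}(0)m_1m_2$. The separate independences and Assumption 5 hold. The observed outcome regression is zero, yet $\omega=1$.

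Fix an observed law compatible with Assumptions 1–4. Let $\mathcal S_4$ be the set of values of $(\theta,\omega)$ over all models that produce this law and satisfy Assumptions 1–4. Let $\mathcal S_5$ be the subset obtained by adding Assumption 5.

Write $P_a$ for the law of $D$ given $A=a$, and $Q_a^d$ for the law of $M$ given $A=a,D=d$. Write $\Pi(P,Q)$ for the couplings of $P$ and $Q$. For $\lambda\in\mathbb R^2$, put

$$
h_\lambda(d,m,m')=\frac1n\sum_j\big\{\lambda_1\mu_j(d,m')+\lambda_2\mu_j(d,m_j,m'_{-j})\big\}.
$$

**Theorem 1.** *The function $\mu_j$ is the unique continuous version of $\mathbb E[Y_j\mid A=1,D=d,M=m]$. The sets $\mathcal S_5\subseteq\mathcal S_4$ are nonempty and convex, with support functions*

$$
\sup_{\mathcal S_4}(\lambda_1\theta+\lambda_2\omega)=\sup_{\pi\in\Pi(P_1,P_0)}\int\Big\{\max_{\nu\in\Pi(Q_1^d,Q_0^{d'})}\int h_\lambda(d,\cdot,\cdot)\,\mathrm d\nu\Big\}\,\mathrm d\pi(d,d'),\tag{1}
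$$

$$
\sup_{\mathcal S_5}(\lambda_1\theta+\lambda_2\omega)=\sup_{\pi\in\Pi(P_1,P_0)}\int\Big\{\int h_\lambda(d,\cdot,\cdot)\,\mathrm d(Q_1^d\otimes Q_0^{d'})\Big\}\,\mathrm d\pi(d,d').\tag{2}
$$

For fixed $\pi$, the integral in (2) gives the formulas of Ohnishi et al. (2025). For $\lambda_2=0$, both lines reduce to the transport bound of Levis and Bonvini (2026). The optimization in (1) is a two-period bicausal transport problem (Backhoff et al., 2017). All proofs are in Appendix A.

We write $w_4$ and $w_5$ for the lengths of the SME intervals obtained from $\mathcal S_4$ and $\mathcal S_5$. We write $\omega_{0,0}$ for the value of $\omega$ when $\pi$ and $\nu$ are both product measures.

## 3 The Size of the Identified Interval for the Spillover Effect

### 3.1 A model for interference and intracluster correlation

Even for a binary confounder, (2) is a linear program in $4^n$ variables. To find its size, we restrict the observed law. We use the two devices of Ohnishi et al. (2025), peer averages and equicorrelated Gaussian copulas. We allow general peer weights and impose the copulas only within an arm.

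For $a=0,1$, let

$$
Z_a=\sqrt{\gamma_a}\,U_a\mathbf 1+\sqrt{1-\gamma_a}\,G_a,\qquad
Z_a^*=\sqrt{\eta_a}\,V_a\mathbf 1+\sqrt{1-\eta_a}\,G_a^*.\tag{3}
$$

Within each arm, the cluster effects $U_a,V_a\in\mathbb R$ and individual terms $G_a,G_a^*\in\mathbb R^n$ are independent and standard normal.

**Assumption 6 (Interference model).** We have $\mathcal D,\mathcal M\subseteq[0,1]$, and the following hold for some $L\ge2$, with all functions Borel.

(a) The $n\times n$ matrix $W$ is nonnegative, with zero diagonal, row sums equal to one, and column sums at most $L$.

(b) In arm $a$, $(D,M)$ has the law given by $D_j=q_{aj}(Z_{aj})$ and $M_j=g_{aj}(D,Z^*_{aj})$. The functions $q_{aj}$ and $g_{aj}(d,\cdot)$ are nondecreasing, and $0\le\gamma_a,\eta_a\le1-1/L$.

(c) We have $\mu_j(d,m)=f_j(d,m_j,(Wm)_j)$. Each $f_j$ is twice continuously differentiable in its last argument $t\in[0,1]$, with $|f_j|,|\partial_tf_j|,|\partial_t^2f_j|\le L$.

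(d) Define

$$
\bar f_j(d,v,t)=\mathbb E[f_j(d,g_{1j}(d,Z^*_{1j}),t)\mid V_1=v],\qquad
\bar g_j(d,v)=\mathbb E[g_{0j}(d,Z^*_{0j})\mid V_0=v].
$$

For $k\ne j$, changing $d_k$ changes each of $\partial_t\bar f_j$, $\partial_t^2\bar f_j$ and $\bar g_j$ by at most $LW_{jk}$.

The margins may be discrete or continuous and may differ between individuals. For example, $D$ and $M$ may follow ordinal probit models with random intercepts, with the mediator's predictor Lipschitz in $(d_j,(Wd)_j)$. The outcome regression may then be any bounded function of $(d_j,(Wd)_j,m_j,(Wm)_j)$ with three bounded derivatives. The leave-one-out mean corresponds to $W=(\mathbf 1\mathbf 1^\top-I)/(n-1)$.

A lower bound requires some interaction, because an additive outcome regression identifies $\omega$. Monotonicity of a function of a vector is meant coordinatewise.

**Assumption 7 (Nondegenerate monotone interactions).** For some $\kappa>0$ and all $a,j$:

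(a) The functions $g_{aj}(d,z)$ and $\mathbb E\,g_{0j}(d,Z^*_{0j})-\kappa d_j$ are nondecreasing in $d$. The function $\partial_tf_j(d,m_j,t)-\kappa d_j$ is nondecreasing in $(d,m_j)$. Also $\operatorname{Var}(D_j\mid A=a)\ge\kappa$.

(b) The function $\partial_tf_j(d,m_j,t)-\kappa m_j$ is nondecreasing in $m_j$, and $\operatorname{Var}g_{aj}(d,Z^*_{aj})\ge\kappa$ for every $d$.

Part (a) says that a person's confounder raises both that person's mediator and that person's response to peers. Part (b) says that the person's mediator also raises this response. For instance, take

$$
D_j=1\{Z_{aj}>0\},\qquad M_j=1\{D_j+Z^*_{aj}>0\},\qquad f_j=(d_j+m_j)t .
$$

This satisfies Assumptions 6 and 7 with $\kappa=0.1$, for all $n,W,\gamma_a,\eta_a$ permitted above.

### 3.2 Length of the interval

Let $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ be the operator, Frobenius and nuclear norms. The last is the sum of the singular values, known for an adjacency matrix as the graph energy (Gutman, 1978). Put

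$$
\mathcal E=\frac{\|W\|_*}{n},\qquad \mathcal F=\frac{\|W\|_F^2}{n},\qquad
\delta_\gamma=\sqrt{(\gamma_1+n^{-1})(\gamma_0+n^{-1})},
$$

and define $\delta_\eta$ in the same way. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, and also on $\kappa$ in the lower bounds.

**Theorem 2.** *Suppose Assumptions 1–4 and 6 hold.*

*(a) The lengths satisfy*

$$
w_5\lesssim\mathcal E+\delta_\gamma,\qquad w_4\lesssim\mathcal E+\delta_\gamma+\delta_\eta .
$$

*(b) Under Assumption 7(a), $w_5\asymp\mathcal E+\delta_\gamma$. Under Assumptions 7(a) and 7(b), $w_4\asymp\mathcal E+\delta_\gamma+\delta_\eta$.*

The SME formula of Ohnishi et al. (2025) is therefore accurate to $O(\mathcal E+\delta_\gamma+\delta_\eta)$ whichever coupling is inserted, even when Assumption 5 is false. Part (b) holds for each observed law satisfying its conditions. It shows that no function of that law can guarantee an error of smaller order.

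For the leave-one-out mean, $\mathcal E=2/n$, so $w_5\asymp\delta_\gamma$. With fixed correlations, $w_5$ has order $1$, $n^{-1/2}$ or $n^{-1}$ according as two, one or neither of $\gamma_0,\gamma_1$ is positive.

The number of peers does not determine the length. Let $W$ be the adjacency matrix of a $k$-regular graph divided by $k$, and let all intracluster correlations vanish. Both lengths then have order $\mathcal E$, and $1/k\le\mathcal E\le k^{-1/2}$. Disjoint cliques give $\mathcal E=2/(k+1)$. A graph without four-cycles has $\operatorname{tr}W^4=n(2k-1)/k^3$, so Hölder's inequality gives

$$
\mathcal E\ge\frac{(\operatorname{tr}W^2)^{3/2}}{n(\operatorname{tr}W^4)^{1/2}}=\frac1{\sqrt{2k-1}} .
$$

**Corollary 1.** *Consider a sequence of laws satisfying Assumptions 1–4, 6 and 7 with fixed $L,\kappa$. Then $w_5\to0$ if and only if $\mathcal F\to0$ and $\gamma_0\gamma_1\to0$. Moreover, $w_4\to0$ if and only if these two conditions hold and $\eta_0\eta_1\to0$.*

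**Remark 2.** Some condition against cancellation is needed in Theorem 2(b). Let $W$ come from a balanced complete bipartite graph, so that $W^3=W$. Take binary $D$ and $M$, $\eta_a=0$, $f_j=\{d_j+(Wd)_j\}t$, and

$$
\mathbb E[M\mid A=0,D=d']=\tfrac12\mathbf 1+\tfrac14(I-W)d'.
$$

For $\lambda=(0,1)$, the only term in (2) involving $d'$ is $d^\top(I+W)W(I-W)d'/(4n)=0$. Hence $w_5=0$.

**Remark 3.** The population effects of Ohnishi et al. (2025) average ours over covariates and cluster size. Suppose $L,\kappa$ are common to all clusters and the model ingredients are jointly measurable. Then Theorem 2 holds for the population SME with each rate replaced by its expectation. Indeed, the upper bounds can be integrated, and the couplings used for the lower bounds are measurable functions of those ingredients.

### 3.3 Endpoints of the interval

For $s,s'\in\{-1,0,1\}$, let $\omega_{s,s'}$ be the value of $\omega$ under the following coupling of (3). All variables are jointly normal, $\operatorname{Corr}(U_1,U_0)=s$, $\operatorname{Corr}(V_1,V_0)=s'$, and every other correlation among cluster effects and individual terms is zero. Each $\omega_{s,s'}$ can be evaluated by ordinary g-computation. Put

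$$
r_\gamma=\mathcal E+\sqrt{(\gamma_0+\gamma_1)/n},\qquad r_\eta=\mathcal E+\sqrt{(\eta_0+\eta_1)/n}.
$$

**Theorem 3.** *Suppose Assumptions 1–4, 6 and 7(a) hold, where $\kappa=0$ is now permitted. Then*

$$
\begin{aligned}
\inf_{\mathcal S_5}\omega&=\omega_{-1,0}+O(r_\gamma),&\sup_{\mathcal S_5}\omega&=\omega_{1,0}+O(r_\gamma),\\
\inf_{\mathcal S_4}\omega&=\omega_{-1,-1}+O(r_\gamma+r_\eta),&\sup_{\mathcal S_4}\omega&=\omega_{1,1}+O(r_\gamma+r_\eta).
\end{aligned}
$$

The errors vanish whenever $\mathcal E\to0$. If $\kappa,\gamma_0,\gamma_1$ are fixed and positive, the lengths stay bounded away from zero, so the relative errors vanish too.

### 3.4 Sensitivity analysis for cross-world dependence

Exact constants are available in a Gaussian model. In this subsection, Assumption 6 is not imposed and $W$ is any matrix with zero diagonal.

**Proposition 1.** *Suppose Assumptions 1–4 hold. In arm $a$, let $D$ be normal with covariance $\Sigma_a\succ0$. Let $M-K_aD$ be normal with covariance $\Omega_a\succ0$ and independent of $D$. Let $\mu_j$ be an affine function plus $\alpha d_jm_j+(\beta d_j+\zeta m_j)(Wm)_j$. Then both SME intervals are closed and centered at $\bar y_1-\omega_{0,0}$, with*

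$$
w_5=\frac2n\big\|\Sigma_1^{1/2}(\beta I+\zeta K_1)^\top WK_0\Sigma_0^{1/2}\big\|_*,\qquad
w_4=w_5+\frac{2|\zeta|}n\big\|\Omega_1^{1/2}W\Omega_0^{1/2}\big\|_* .
$$

*The NIE interval has length $2n^{-1}\|\Sigma_1^{1/2}(\alpha I+\beta W)K_0\Sigma_0^{1/2}\|_*$.*

Take the leave-one-out mean, $\zeta=0$, $K_0=I$, $\beta\neq0$ and $\Sigma_a=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ with $0\le\gamma<1$. Then

$$
w_4=w_5=2|\beta|\,\frac{2+(n-2)\gamma}{n}.
$$

The NIE length tends to $2|\alpha|$ as $n\to\infty$. For $\gamma=0$ and $\alpha\ne0$, the SME is thus identified in the limit while the NIE is not.

In the copula of Ohnishi et al. (2025), a person's two confounders have correlation $\rho$, and the cross-world correlation between different people is $\rho\gamma$. This gives $\omega=\omega_{0,0}+\beta\rho\gamma$. As $\rho$ ranges over $(-1,1)$, the copula covers the fraction

$$
\frac{n\gamma}{2+(n-2)\gamma}
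$$

of the identified interval. This is near one when $n\gamma$ is large, and zero when $\gamma=0$. It is about 15% for $n=11$, roughly the mean RPS cluster size, and $\gamma=0.03$, the value in their simulations.

The last result drops the cross-world parts of Assumption 4 as well. In exchange, it places smoothness on the potential outcomes themselves.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $\varepsilon_1\perp M(1)\mid D(1)$. Let $Y_j(1,m)=f_j^*(m_j,(Wm)_j)$ for jointly measurable random functions that are twice continuously differentiable in $t\in\mathbb R$, with $|\partial_t^2f_j^*|\le L$. Put $t^0=W\,\mathbb EM(0)$ and $B_j=\partial_tf_j^*(M_j(1),t_j^0)$. If $B$ is square integrable, then*

$$
|\omega-\omega_{0,0}|\le\frac1n\big\|\Sigma_B^{1/2}W\Sigma_M^{1/2}\big\|_*+\frac Ln\operatorname{tr}(W\Sigma_MW^\top),
$$

*where $\Sigma_B=\operatorname{Cov}(B)$ and $\Sigma_M=\operatorname{Cov}(M\mid A=0)$.*

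The bound is at most a constant times $\mathcal E$ when $\|W\|$, $\|\Sigma_B\|$ and $\|\Sigma_M\|$ are bounded. The matrix $\Sigma_B$ involves only the treated arm, although it is not identified in general.

## 4 Concluding Remarks

In the model of Section 3.1, cross-world uncertainty about the SME has three sources: graph energy, intracluster correlation of the confounder, and residual intracluster correlation of the mediator. Assumption 5 changes the order of that uncertainty only when the third source dominates.

The rates rely on Assumption 6, the lower bounds also rely on Assumption 7, and we have not optimized the constants. All results concern identification. In large clusters with weak intracluster correlation, peer averages typical of the control arm can be rare in the treated arm, so a short interval may still be hard to estimate. Inference in that regime is left for future work.

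## A Technical proofs

### A.1 Proof of Theorem 1

Call a law of $(D(1),D(0),M(1),M(0))$ *admissible* if the confounders have a law $\pi\in\Pi(P_1,P_0)$ and, given confounders $(d,d')$, the mediators have a law $\nu^{d,d'}\in\Pi(Q_1^d,Q_0^{d'})$. Under Assumptions 1 and 2, Assumption 4(a) is equivalent to admissibility.

By Assumption 4(b), the law of $\varepsilon_1$ given $(D(1),M(1),M(0))$ is its law given $D(1)$. Thus $\mu_j$ is a version of the observed regression. It is the only continuous version, by full support. The same conditioning gives

$$
\lambda_1\theta+\lambda_2\omega=\iint h_\lambda(d,\cdot,\cdot)\,\mathrm d\nu^{d,d'}\,\mathrm d\pi(d,d').\tag{4}
$$

Conversely, take any admissible law and an independent uniform variable $T$. Choose Borel maps $\Psi_a$ such that $\Psi_a(d,m,T)$ has the law of $Y$ given $A=a,D=d,M=m$. For $a=1$, this law has mean $\mu(d,m)$ and satisfies the growth bound outside a null set of $(d,m)$. On that set, redefine $\Psi_1=\mu(d,m)$. Put $Y(a,m)=\Psi_a(D(a),m,T)$ and $\varepsilon_a=(D(a),T)$, and draw $A$ independently. This model satisfies Assumptions 1–4 and reproduces the observed law.

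Hence $\mathcal S_4$ is the image of the admissible laws under the affine map (4). Mixtures of admissible laws are admissible, so $\mathcal S_4$ is convex.

To obtain (1), it remains to choose the inner maximizer measurably. For a continuous cost bounded below on a product of Polish spaces, optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Apply this with first marginal the law of $(d,M)$ for $M\sim Q_1^d$, and second marginal $Q_0^{d'}$. Use the cost $C(1+|d|^2+|m|^2+|m'|^2)-h_\lambda$, which is nonnegative for large $C$. The added term has the same finite integral under all couplings, for almost every $(d,d')$.

Finally, the law of $(D(1),M(0))$ depends only on $\pi$, and that of $(D(1),M_j(1))$ is observed. Under Assumption 5, these determine the law of $(D(1),M_j(1),M_{-j}(0))$. The product kernel $\nu^{d,d'}=Q_1^d\otimes Q_0^{d'}$ satisfies Assumption 5 for every $\pi$. So $\mathcal S_5$ is the affine image of $\Pi(P_1,P_0)$ under (4) with this kernel. This proves (2) and the remaining claims. ∎

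### A.2 Lemmas for the upper bounds

The row and column sums give $1\le\|W\|\le\sqrt L$. Consequently,

$$
n^{-1}\le\mathcal E,\qquad \mathcal F/\sqrt L\le\mathcal E\le\sqrt{\mathcal F}.\tag{5}
$$

The first lemma is classical; see Olkin and Pukelsheim (1982).

**Lemma 1.** *Let $X,X'$ be random vectors in $\mathbb R^n$ with second moment matrices $\Sigma,\Sigma'$. For every matrix $H$,*

$$
|\mathbb E X^\top HX'|\le\|\Sigma^{1/2}H\Sigma'^{1/2}\|_*\le\|\Sigma\|^{1/2}\|\Sigma'\|^{1/2}\|H\|_* .
$$

*For centered normal marginals, the first bound is attained with either sign.*

*Proof.* Write $X=\Sigma^{1/2}X_0$ and $X'=\Sigma'^{1/2}X_0'$, where $X_0,X_0'$ have second moment matrices at most $I$. Take a singular value decomposition $\Sigma^{1/2}H\Sigma'^{1/2}=\sum_i\sigma_iu_iv_i^\top$. Cauchy–Schwarz gives $|\mathbb E(u_i^\top X_0)(v_i^\top X'_0)|\le1$. For equality, take $X_0$ standard normal and $X_0'=\pm\sum_iv_iu_i^\top X_0$. ∎

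Call a Borel map $x:\mathbb R^n\to\mathbb R^n$ *local* if changing its $k$th argument changes $x_j$ by at most $2L(I+W)_{jk}$. Lemmas 2, 3 and 5 are stated for $Z_a$. They apply equally to $Z_a^*$, with $\eta$ in place of $\gamma$.

**Lemma 2.** *Let $x$ be local and $\bar x(u)=\mathbb E[x(Z_a)\mid U_a=u]$. Then $\bar x$ is smooth, and for every $u$,*

$$
\begin{gathered}
\|\operatorname{Cov}(x(Z_a)\mid U_a=u)\|\lesssim1,\qquad |\partial_u\bar x_j(u)|\lesssim\sqrt{\gamma_a},\\
|\mathbb E[x_j(Z_a)G_{ak}\mid U_a=u]|\le2L(I+W)_{jk}.
\end{gathered}
$$

*Proof.* A function of independent variables with coordinatewise oscillations $o_k$ has variance at most $\frac14\sum_ko_k^2$. This is a form of the Efron–Stein inequality (Boucheron et al., 2013, Corollary 3.2). Applied to $b^\top x(Z_a)$, it bounds the conditional variance by $L^2\|I+W\|^2|b|^2$.

For the last inequality, subtract from $x_j(Z_a)$ its value at $G_{ak}=0$, and use $\mathbb E|G_{ak}|\le1$. Differentiating the normal density gives

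$$
\partial_u\bar x_j(u)=\sqrt{\frac{\gamma_a}{1-\gamma_a}}\sum_k\mathbb E[x_j(Z_a)G_{ak}\mid U_a=u].
$$

The sum is at most $4L$ in absolute value. ∎

The next lemma reduces any coupling of two latent vectors to the coupling of their cluster effects.

**Lemma 3.** *Let $y:\mathbb R^n\to[0,1]^n$ be local. Let $F_j(z,t)$ be Borel and twice continuously differentiable in $t\in[0,1]$, with $|F_j|,|\partial_tF_j|,|\partial_t^2F_j|\le L$. Suppose $z\mapsto(\partial_t^iF_j(z,t_j))_j$ is local for $i=1,2$ and all $t_1,\dots,t_n$. Put $\bar F_j(u,t)=\mathbb E[F_j(Z_1,t)\mid U_1=u]$, $\bar y(u)=\mathbb E[y(Z_0)\mid U_0=u]$, and*

$$
\phi(z,z')=\frac1n\sum_jF_j\big(z,(Wy(z'))_j\big),\qquad
\bar\phi(u,u')=\frac1n\sum_j\bar F_j\big(u,(W\bar y(u'))_j\big).
$$

*The following hold over all couplings of $(U_1,G_1)$ and $(U_0,G_0)$.*

*(a) $|\mathbb E\phi(Z_1,Z_0)-\mathbb E\bar\phi(U_1,U_0)|\lesssim r_\gamma$. For the independent coupling, the bound improves to $O(\mathcal F)$.*

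*(b) Any two values of $\mathbb E\phi(Z_1,Z_0)$ differ by $O(\mathcal E+\delta_\gamma)$.*

*(c) If all $y_j$ and $\partial_tF_j$ are nondecreasing in $z$, then*

$$
\mathbb E\bar\phi(U_1,-U_1)\le\mathbb E\bar\phi(U_1,U_0)\le\mathbb E\bar\phi(U_1,U_1).
$$

*Proof.* A dot denotes a derivative in $u$. Put $\chi_u(x)=1\{x>u\}-1\{0>u\}$. Every continuously differentiable $\psi$ satisfies

$$
\psi(x)=\psi(0)+\int\dot\psi(u)\chi_u(x)\,\mathrm du.\tag{6}
$$

Moreover, $\|\chi_u(U_a)\|_{L^2}=\Phi(-|u|)^{1/2}$ is integrable in $u$, where $\Phi$ is the normal distribution function. All derivatives below are bounded, so Fubini's theorem applies.

*Part (a).* Put $\tau(u)=W\bar y(u)$ and $\xi=y(Z_0)-\bar y(U_0)$. By Lemma 2,

$$
\mathbb E[\xi\mid U_0]=0,\qquad \|\mathbb E[\xi\xi^\top\mid U_0]\|\lesssim1,\qquad |\dot\tau_j(u)|\lesssim\sqrt{\gamma_0}.
$$

Let $\tilde F_j(t)=F_j(Z_1,t)-\bar F_j(U_1,t)$, and define

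$$
S(u)=\frac1n\sum_j\tilde F_j(\tau_j(u)),\qquad B_j(u)=\partial_t\tilde F_j(\tau_j(u)),\qquad \bar B_j(u,u')=\partial_t\bar F_j(u,\tau_j(u')).
$$

For fixed $u$, Lemma 2 shows that $B(u)$ and $\dot B(u)$ have second moment matrices of norm $O(1)$. It also gives $|\partial_u\bar B_j(u,u')|\lesssim\sqrt{\gamma_1}$. Taylor expansion around $\tau(U_0)$ yields

$$
\phi(Z_1,Z_0)-\bar\phi(U_1,U_0)=S(U_0)+\frac{B(U_0)^\top W\xi}{n}+\frac{\bar B(U_1,U_0)^\top W\xi}{n}+O\Big(\frac{|W\xi|^2}{n}\Big).\tag{7}
$$

The remainder has expectation $O(\mathcal F)$. Under independence, the other three terms have mean zero. We now bound them for an arbitrary coupling.

For the first term, $\mathbb ES(0)=0$, and $\dot S(u)=\dot\tau(u)^\top B(u)/n$ has $L^2$ norm $O(\sqrt{\gamma_0/n})$. By (6) and Cauchy–Schwarz, $|\mathbb ES(U_0)|\lesssim\sqrt{\gamma_0/n}$.

For the second term, (6) gives

$$
B(U_0)^\top W\xi=B(0)^\top W\xi+\int\dot B(u)^\top W\{\chi_u(U_0)\xi\}\,\mathrm du .
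$$

The second moment matrix of $\chi_u(U_0)\xi$ has norm $O(\Phi(-|u|))$. Lemma 1 bounds the expectation of this display by $O(\|W\|_*)$. The term therefore contributes $O(\mathcal E)$.

For the third term, apply (6) in the first argument of $\bar B$. Conditioning on $U_0$ gives

$$
\mathbb E[\bar B(0,U_0)^\top W\xi]=0,\qquad
\|\partial_u\bar B(u,U_0)^\top W\xi\|_{L^2}\lesssim\sqrt{n\gamma_1}.
$$

By Cauchy–Schwarz, this term contributes $O(\sqrt{\gamma_1/n})$. Together with (5), these bounds prove (a).

*Parts (b) and (c).* Applying (6) in both arguments gives Hoeffding's covariance identity: $\mathbb E\bar\phi(U_1,U_0)$ exceeds its value under independence by

$$
\iint\frac1n\,\partial_u\bar B(u,u')^\top\dot\tau(u')\,\operatorname{Cov}\big(1\{U_1>u\},1\{U_0>u'\}\big)\,\mathrm du\,\mathrm du'.
$$

The first factor is $O(\sqrt{\gamma_1\gamma_0})$. The covariance is at most $\{\Phi(-|u|)\Phi(-|u'|)\}^{1/2}$ in absolute value. Since $r_\gamma+\sqrt{\gamma_1\gamma_0}\le\mathcal E+2\delta_\gamma$, part (b) follows from (a).

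Under the hypothesis of (c), the first factor is nonnegative. By the Fréchet bounds, the covariance is largest when $U_0=U_1$ and smallest when $U_0=-U_1$, for every $(u,u')$. ∎

### A.3 Proofs of Theorem 2(a) and Theorem 3

Let $\omega(\pi,\nu)$ denote (4) for $\lambda=(0,1)$. Because $W_{jj}=0$, its integrand is

$$
h(d,m,m')=\frac1n\sum_jf_j(d,m_j,(Wm')_j).
$$

Write $\omega_{s,s'}=\omega(\pi_s,\nu_{s'})$, so that $\pi_0$ and $\nu_0$ are the independent couplings. Every coupling of confounders lifts to a coupling of their latent variables: draw each set of latent variables from its conditional law given the corresponding confounder vector. The same holds for mediators at fixed $(d,d')$. Define

$$
\ell(d,d';v,v')=\frac1n\sum_j\bar f_j\big(d,v,(W\bar g(d',v'))_j\big).
$$

We use Lemma 3 at two levels.

* *Mediator level.* Fix $(d,d')$. Take $F_j(z,t)=f_j(d,g_{1j}(d,z_j),t)$ and $y_j(z)=g_{0j}(d',z_j)$. The $j$th components depend only on $z_j$, so the locality conditions hold. Here $\bar\phi=\ell(d,d';\cdot,\cdot)$.
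* *Confounder level.* Fix $(v,v')$. Take $F_j(z,t)=\bar f_j(q_1(z),v,t)$ and $y(z)=\bar g(q_0(z),v')$, where $q_a$ acts coordinatewise. Assumption 6(d) gives locality. Here $\phi(z,z')=\ell(q_1(z),q_0(z');v,v')$.

Let $V,V'$ be independent standard normal variables. The mediator level gives, uniformly in $\pi,\nu,d,d'$,

$$
|\omega(\pi,\nu)-\omega(\pi,\nu_0)|\lesssim\mathcal E+\delta_\eta,\tag{8}
$$

$$
\int h(d,\cdot,\cdot)\,\mathrm d\nu_0^{d,d'}=\mathbb E\,\ell(d,d';V,V')+O(\mathcal F).\tag{9}
$$

The confounder level shows that $\int\ell(\cdot,\cdot;v,v')\,\mathrm d\pi$ varies by $O(\mathcal E+\delta_\gamma)$ over $\pi$, uniformly in $(v,v')$. With (9) and Theorem 1, this bounds $w_5$. Adding (8) bounds $w_4$ and proves Theorem 2(a).

Under Assumption 7(a), even with $\kappa=0$, Lemma 3(c) applies at both levels. At the confounder level, parts (a) and (c) give

$$
\int\ell(\cdot,\cdot;v,v')\,\mathrm d\pi\le\int\ell(\cdot,\cdot;v,v')\,\mathrm d\pi_1+O(r_\gamma).\tag{10}
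$$

By (9), $\omega(\pi,\nu_0)\le\omega_{1,0}+O(r_\gamma)$. For general $\nu$, use the mediator level, then (10), then the mediator level again:

$$
\begin{aligned}
\omega(\pi,\nu)&\le\int\mathbb E\,\ell(d,d';V,V)\,\mathrm d\pi+O(r_\eta)\\
&\le\int\mathbb E\,\ell(d,d';V,V)\,\mathrm d\pi_1+O(r_\gamma+r_\eta)
=\omega_{1,1}+O(r_\gamma+r_\eta).
\end{aligned}
$$

The values $\omega_{1,0}$ and $\omega_{1,1}$ are attained in $\mathcal S_5$ and $\mathcal S_4$, respectively. This proves the claims about suprema. For the infima, use $\pi_{-1}$, $\nu_{-1}$ and the other inequality in Lemma 3(c). ∎

### A.4 Proof of Theorem 2(b)

We construct two couplings of the confounders. The first raises $\omega$ by a multiple of $\mathcal F+\delta_\gamma$. The second raises it by a multiple of $\mathcal E$, up to an error $O(\mathcal F)$ that the first absorbs. The first uses Gaussian interpolation for the supermodular order (see Müller and Scarsini, 2000). The second isolates the linear Hermite component, an idea used by Rietz (1974) to prove Grothendieck's inequality.

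**Lemma 4.** *Let $G,G'$ be jointly normal standard vectors of equal dimension, with $\mathbb EGG'^\top=R$. For square integrable real functions $x,y$,*

$$
\big|\operatorname{Cov}(x(G),y(G'))-\mathbb E[x(G)G]^\top R\,\mathbb E[y(G')G']\big|\le\|R\|^2\operatorname{sd}(x(G))\operatorname{sd}(y(G')).
$$

*Proof.* Rotate $G$ and $G'$ separately so that $R=\operatorname{diag}(\sigma_i)$ with $0\le\sigma_i\le1$. In the orthonormal Hermite basis, the covariance is $\sum_{\alpha\ne0}\sigma^\alpha\hat x_\alpha\hat y_\alpha$. The terms of degree one give the subtracted expression. Every other term has $\sigma^\alpha\le\|R\|^2$, and Cauchy–Schwarz completes the proof. ∎

We also need a lower bound on the linear component. Let $x:\mathbb R\to[0,1]$ be nondecreasing with $\operatorname{Var}x(G)\ge\kappa$, for a scalar standard normal $G$. There is $c_0=c_0(L,\kappa)>0$ such that

$$
\mathbb E\big[G\,x(\sqrt\gamma\,u+\sqrt{1-\gamma}\,G)\big]\ge c_0\qquad(|u|\le1,\ 0\le\gamma\le1-1/L).\tag{11}
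$$

To prove this, choose $z_0$ with $\mathbb P(|G|>z_0)=\kappa/2$. Then

$$
\kappa\le\mathbb E\{x(G)-x(0)\}^2\le\{x(z_0)-x(-z_0)\}^2+\kappa/2 .
$$

Pairing $G$ with $-G$ now gives (11), with $c_0=\sqrt{\kappa/2}\;\mathbb E[G\,1\{G>(z_0+1)\sqrt L\}]$.

A function $\phi(z,z')$ has *increasing differences* if $\phi(\tilde z,\tilde z')-\phi(\tilde z,z')-\phi(z,\tilde z')+\phi(z,z')\ge0$ whenever $z\le\tilde z$ and $z'\le\tilde z'$.

**Lemma 5.** *Let $x_j,y_j:\mathbb R\to[0,1]$ be nondecreasing, with variance at least $\kappa$ under the standard normal law. Let $\phi$ be bounded and Borel. Suppose that, for some $b>0$,*

$$
\phi_0(z,z')=\phi(z,z')-\frac bn\sum_{j,k}W_{jk}x_j(z_j)y_k(z'_k)
$$

*has increasing differences. Then a jointly normal coupling of $Z_1,Z_0$, depending only on $W,\gamma_0,\gamma_1,L,\kappa$, raises $\mathbb E\phi(Z_1,Z_0)$ above its value under independence by an amount $\gtrsim b(\mathcal F+\delta_\gamma)$.*

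*Proof.* Let $\Gamma_a=\operatorname{Cov}(Z_a)$, and take the cross-covariance $R=\epsilon(W+\delta_\gamma\mathbf 1\mathbf 1^\top)$. We have $\Gamma_a\succeq I/L$. The eigenvalue of $\Gamma_a$ on $\mathbf 1$ is $1+(n-1)\gamma_a\ge(1+n\gamma_a)/2$. Hence

$$
\|\Gamma_1^{-1/2}R\,\Gamma_0^{-1/2}\|\le\epsilon(L^{3/2}+2).
$$

For small $\epsilon=\epsilon(L,\kappa)$, this defines a nondegenerate normal coupling with $0\le R_{jk}\le c_0^2/2$.

If $\phi_0$ is smooth with bounded derivatives, differentiating the normal density gives

$$
\mathbb E_R\phi_0-\mathbb E_0\phi_0=\int_0^1\sum_{j,k}R_{jk}\,\mathbb E_{sR}[\partial_{z_j}\partial_{z'_k}\phi_0]\,\mathrm ds\ge0,
$$

where the subscript is the cross-covariance. Mollification preserves increasing differences and converges boundedly almost everywhere. The inequality therefore holds for the given $\phi_0$.

By Lemma 4 in dimension one and (11) with $\gamma=0$,

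$$
\operatorname{Cov}(x_j(Z_{1j}),y_k(Z_{0k}))\ge c_0^2R_{jk}-R_{jk}^2\ge c_0^2R_{jk}/2 .
$$

The result follows because $n^{-1}\sum_{j,k}W_{jk}R_{jk}=\epsilon(\mathcal F+\delta_\gamma)$. ∎

**Step 1: a monotone coupling.** Put

$$
\psi(d,d')=\mathbb E\,h\big(d,g_1(d,Z_1^*),g_0(d',Z_0^*)\big),
$$

with $Z_1^*$ and $Z_0^*$ independent. Then $\omega(\pi,\nu_0)=\int\psi\,\mathrm d\pi$.

Let $d\le\tilde d$ and $d'\le\tilde d'$, and hold $Z_1^*,Z_0^*$ fixed. By Assumption 7(a), the corresponding mediators satisfy $m\le\tilde m$ and $m'\le\tilde m'$. The mixed difference of the integrand is

$$
\frac1n\sum_j\int_{(Wm')_j}^{(W\tilde m')_j}\{\partial_tf_j(\tilde d,\tilde m_j,t)-\partial_tf_j(d,m_j,t)\}\,\mathrm dt\ \ge\ \frac\kappa n(\tilde d-d)^\top W(\tilde m'-m').\tag{12}
$$

Also $\mathbb E(\tilde m'-m')\ge\kappa(\tilde d'-d')$. Thus $\psi(d,d')-\kappa^2d^\top Wd'/n$ has increasing differences. Lemma 5, with $x_j=q_{1j}$ and $y_j=q_{0j}$, gives

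$$
w_5\gtrsim\mathcal F+\delta_\gamma.\tag{13}
$$

**Step 2: a spectral coupling.** Keep $U_1,U_0$ independent and condition on their values, assumed to lie in $[-1,1]$. Then $D(a)$ is a function of $G_a$. In Steps 2 and 3, all expectations over confounders are conditional on these values. The symbol $\mathbb E_V$ averages the parameter $v$ over a standard normal law.

Put $\hat f_j(d,t)=\mathbb E_V\bar f_j(d,V,t)$. For $v\in\mathbb R$, define

$$
t^v=W\,\mathbb E\,\bar g(D(0),v),\qquad
\xi^v=\bar g(D(0),v)-\mathbb E\,\bar g(D(0),v),\qquad
B^v_j=\partial_t\hat f_j(D(1),t_j^v).
$$

Both $B^v$ and $\xi^v$ are local functions of the latent vectors, so their covariance matrices have norm $O(1)$. By (9) and Taylor expansion around $t^v$, any coupling of $G_1,G_0$ changes $\mathbb E\psi(D(1),D(0))$ from its value under independence by

$$
\frac1n\mathbb E_V\big\langle W,\operatorname{Cov}(B^V,\xi^V)\big\rangle+O(\mathcal F).\tag{14}
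$$

Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and the covariance is computed at fixed $v$. Set

$$
\Lambda_1^v=\mathbb E[B^vG_1^\top],\qquad \Lambda_0^v=\mathbb E[\xi^vG_0^\top],\qquad H=\mathbb E_V\big[(\Lambda_1^V)^\top W\Lambda_0^V\big].
$$

The polar factor $R=\lim_{s\downarrow0}H(H^\top H+sI)^{-1/2}$ is a Borel function of $H$. It satisfies $\|R\|\le1$ and $\langle H,R\rangle=\|H\|_*$.

For $0<\epsilon<1$, make $G_1,G_0$ jointly normal with cross-covariance $\epsilon R$. Applying Lemma 4 to linear combinations of $B^v$ and of $\xi^v$ gives

$$
\big\|\operatorname{Cov}(B^v,\xi^v)-\epsilon\Lambda_1^vR(\Lambda_0^v)^\top\big\|\lesssim\epsilon^2 .
$$

The operator and nuclear norms are dual. Therefore, for a constant $C_1=C_1(L)$, the change (14) is at least

$$
\epsilon\|H\|_*/n-C_1\epsilon^2\mathcal E-C_1\mathcal F.\tag{15}
$$

**Step 3: the nuclear norm of $H$.** Let $p_a(v)$ be the diagonal of $\Lambda_a^v$. By Lemma 2, $\|\Lambda_a^v\|\lesssim1$, and the off-diagonal part of $\Lambda_a^v$ has Frobenius norm $O(\|W\|_F)$. The inequality $\|XX'\|_*\le\|X\|_F\|X'\|_F$ then gives

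$$
\|H-H_0\|_*\lesssim\|W\|_F^2,\qquad H_0=\mathbb E_V\big[\operatorname{diag}(p_1(V))\,W\operatorname{diag}(p_0(V))\big].\tag{16}
$$

A function that is nondecreasing in $G_{aj}$ has nonnegative covariance with $G_{aj}$. With $c_1=\kappa c_0$, Assumption 7(a) and (11) therefore imply

$$
c_1\le p_{1j}(v)\le L,\qquad 0\le p_{0j}(v)\le1,\qquad \mathbb E_Vp_{0j}(V)\ge c_1 .
$$

Lemma 2, applied to $Z_0^*$, shows that $t_j^v$ is $O(1)$-Lipschitz in $v$. Since $|\partial_t^2\hat f_j|\le L$, so is $p_{1j}$.

Apply the Arzelà–Ascoli theorem on a large compact interval, and use boundedness outside it. This partitions $\{1,\dots,n\}$ into at most $n_0=n_0(L,\kappa)$ classes. Each class $J$ has a member $j_*$ such that

$$
\mathbb E_V\max_{j\in J}|p_{1j}(V)-p_{1j_*}(V)|\le c_1^2/2 .
$$

Let $W_J$ be $W$ with the rows outside $J$ set to zero. By the triangle inequality, some class has $\|W_J\|_*\ge\|W\|_*/n_0$. For this class, the restriction of $H_0$ to the rows in $J$ differs from

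$$
W_J\operatorname{diag}\big(\mathbb E_V[p_{1j_*}(V)\,p_0(V)]\big)
$$

by at most $c_1^2\|W_J\|_*/2$ in nuclear norm. The diagonal entries in this display are at least $c_1^2$, so the displayed matrix has nuclear norm at least $c_1^2\|W_J\|_*$. Deleting rows cannot increase the nuclear norm. Hence

$$
\|H_0\|_*\ge c_1^2\|W\|_*/(2n_0).\tag{17}
$$

**Step 4: combining the couplings.** Insert (16) and (17) into (15), and choose $\epsilon$ small in terms of $L,\kappa$. The conditional change is then at least $c_2\mathcal E-C_2\mathcal F$, for positive constants depending only on $L,\kappa$.

Use this coupling when $|U_1|,|U_0|\le1$, and the independent coupling otherwise. Given $(U_1,U_0)$, each $G_a$ remains standard normal, so both arms keep their observed laws. By Theorem 1,

$$
w_5\ge\mathbb P(|U_1|\le1)^2\,(c_2\mathcal E-C_2\mathcal F).
$$

By (13), $\mathcal F\lesssim w_5$. It follows that $\mathcal E\lesssim w_5$. Using (13) again gives $w_5\gtrsim\mathcal E+\delta_\gamma$.

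**Step 5: the mediator term.** Suppose Assumption 7(b) also holds. Fix $(d,d')$. The calculation in (12), now with $\tilde d=d$, shows that $h(d,m,m')-\kappa m^\top Wm'/n$ has increasing differences in $(m,m')$. Apply Lemma 5 to $Z_1^*,Z_0^*$, with $x_j=g_{1j}(d,\cdot)$ and $y_j=g_{0j}(d',\cdot)$.

The resulting latent coupling does not depend on $(d,d')$, so it defines an admissible kernel $\nu$. It satisfies $\omega(\pi_0,\nu)-\omega_{0,0}\gtrsim\delta_\eta$. Since $w_4\ge w_5$, we conclude that $w_4\gtrsim\mathcal E+\delta_\gamma+\delta_\eta$. ∎

### A.5 Proofs of Corollary 1 and Propositions 1 and 2

*Proof of Corollary 1.* By (5), $\mathcal E\to0$ is equivalent to $\mathcal F\to0$, and it forces $n\to\infty$. When $n\to\infty$, $\delta_\gamma\to0$ is equivalent to $\gamma_0\gamma_1\to0$, and likewise for $\eta$. Apply Theorem 2. ∎

*Proof of Proposition 1.* Let $X_a$ and $e_a$ be the centered versions of $D(a)$ and $M(a)-K_aD(a)$. Admissibility gives $\mathbb E[e_a\mid D(0),D(1)]=0$. Terms of (4) that involve only one arm do not depend on the coupling. Hence

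$$
\omega-\omega_{0,0}=\frac1n\mathbb E\big[X_1^\top(\beta I+\zeta K_1)^\top WK_0X_0\big]+\frac\zeta n\mathbb E[e_1^\top We_0].
$$

The second term vanishes for the product kernel. Lemma 1 gives the extreme values of each term. They are attained together by taking $(e_1,e_0)$ independent of $(X_1,X_0)$, which is admissible. Convexity fills in the intervals.

In the same way, the part of $\theta$ that depends on the coupling is $n^{-1}\mathbb E[X_1^\top(\alpha I+\beta W)K_0X_0]$. Lemma 1 gives its range. ∎

*Proof of Proposition 2.* Let $M'$ be a copy of $M(0)$ that is independent of everything else. Then $\varepsilon_1\perp(M(1),M')\mid D(1)$, so

$$
\omega_{0,0}=\frac1n\sum_j\mathbb Ef_j^*\big(M_j(1),(WM')_j\big).
$$

The quantity $\omega$ is the same expression with $M(0)$ in place of $M'$. Expand both around $t^0$. The terms of order zero cancel. Each remainder is at most $L\operatorname{tr}(W\Sigma_MW^\top)/(2n)$ in absolute value.

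The linear term has mean zero for $M'$. For $M(0)$, its mean is

$$
\frac1n\mathbb E\big[(B-\mathbb EB)^\top W\{M(0)-\mathbb EM(0)\}\big].
$$

Lemma 1 bounds its absolute value by $n^{-1}\|\Sigma_B^{1/2}W\Sigma_M^{1/2}\|_*$. ∎
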